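# Tight Epoch Complexity of Zeroth-order Optimization with Reused Search Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods pay a factor of the dimension $d$ for not seeing gradients. To lower this factor, Liu, Cheng, Hsieh and Tao proposed SZVR-G, which draws a pool of $D$ search directions once per epoch and reuses it in an inner loop. We determine how much any reuse of a pool can achieve. Each epoch is granted the entire restriction of the objective to an adaptively chosen $D$-dimensional affine subspace. For $L$-smooth non-convex functions with initial gap $\Delta$, we prove that the optimal randomized number of epochs for finding an $\varepsilon$-stationary point is
$$\Theta\Big(\frac{d-D}{D+1}\cdot\frac{L\Delta}{\varepsilon^2}\Big),$$
with absolute constants, whenever $d-D\ge 50+\ln d$ and $\varepsilon$ is small enough. Thus exact line search, and even global minimization over half of the dimensions, saves at most a constant fraction of the directions used by finite differences. In particular, the sublinear dependence on $d$ claimed for SZVR-G is impossible. When $D$ is close to $d$, a real speedup appears, and we give an algorithm that attains it.

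## 1 Introduction

Derivative-free methods are used when an objective can be evaluated but not differentiated, as in black-box attacks on neural networks. A standard formulation is
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nF(x,\xi_i),\tag{1.1}$$
with smooth non-convex components. One call to the stochastic zeroth-order oracle ($\mathcal{SZO}$) returns
$$G_\mu(x,u,\xi)=\frac{F(x+\mu u,\xi)-F(x,\xi)}{\mu}\,u .\tag{1.2}$$
For $n=1$, Nesterov and Spokoiny [2] reach $\|\nabla f(x)\|\le\varepsilon$ in $O(d/\varepsilon^2)$ calls, each with a fresh Gaussian direction $u$. Ghadimi and Lan [3] treat the stochastic case.

Liu et al. [1] asked whether variance reduction can be applied to the directions, and how large the pool of directions should be. An epoch of their method SZVR-G draws $u_1,\dots,u_D$, averages (1.2) over these directions and $B$ samples at a snapshot $\tilde x$, and then runs $K$ inner steps with the same directions. They state the complexity $O(\max\{d^{2/3}B^{1/3},d^{1/3}B^{2/3}\}/\varepsilon^2)$.

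Every point evaluated in such an epoch lies in $\tilde x+\operatorname{span}(u_1,\dots,u_D)$. This suggests a question about the whole design: if the inner loop were free and arbitrarily long, how many epochs would still be needed? Lower bounds for point queries do not answer it, since one epoch may now inspect an unbounded set of large dimension. Our contributions are the following.

- We prove a lower bound for all randomized algorithms that see $f$ on one $D$-dimensional affine subspace per epoch. The dimension need not grow with $1/\varepsilon$, and $D$ may be as large as $d-O(\log d)$.
- We give a matching algorithm that uses Gaussian pools. Choosing the pools adaptively therefore gains only a constant factor.
- We deduce that SZVR-G with $D\le d/2$ needs $\Omega(dB/\varepsilon^2)$ oracle calls, whatever its other parameters are.

### 1.1 Our results

Write $\Gamma=L\Delta/\varepsilon^2$, and call a nonempty affine subspace a *flat*.

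**Table 1.** Queries needed to find an $\varepsilon$-stationary point, for large $\Gamma$.

| Source | One query reveals | Bound | Scope |
|---|---|---|---|
| Xia and Yuan [5] | one value | $\Omega(d\Gamma)$ | randomized, $d\gtrsim\Gamma\log\Gamma$ |
| Peng et al. [6] | a value and a directional derivative | $\Omega(d\Gamma)$ | deterministic, $\Gamma\le d/\log(ed)$ |
| Zhou et al. [7] | a value and a gradient | $\Omega(\Gamma)$ | randomized, $d\ge7$ |
| This paper | all values on a $D$-dimensional flat | $\Theta\big(\frac{d-D}{D+1}\Gamma\big)$ | randomized, $d-D\ge50+\ln d$ |
| This paper | all values and gradients on such a flat | $\Theta\big(\frac{d-D}{d}\Gamma\big)$ | randomized, $d-D\ge50+\ln d$ |

**Small pools.** For $1\le D\le d/2$, the total number of directions over all epochs must be $\Omega(d\Gamma)$. The case $D=0$ extends the exact-value bound of [5] to every $d\ge54$. A line reveals a directional derivative, so $D=1$ gives, for $d\ge56$, the randomized $\Omega(d\Gamma)$ bound for gradient projections that [6] leaves open.

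**Large pools.** For $D$ close to $d$, an epoch is worth $\Theta(d/(d-D))$ gradient steps. The exponent of $1/\varepsilon$ stays equal to $2$ even when each query omits only $O(\log d)$ directions.

### 1.2 Other related work

Carmon et al. [4] proved the $\Omega(\Gamma)$ first-order bound in high dimension. The work closest to our proof is that of Zhou, Liu and Suzuki [7]. The architecture of our hard function is theirs: a time coordinate, a descending channel, and nested platforms on rapidly growing scales. So is the method of counting skipped stages with a pointer. Xia and Yuan [5] use a well with a moving hidden center to reduce function values to linear measurements, and we use that idea too.

Those papers concern point queries. Our main new ingredient is a family of thin convex platforms that flats of very small codimension miss, together with a way to open such platforms without creating stationary points. The platforms are built from random polytopes and a net argument, in the spirit of Gluskin [8].

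Exact search along random lines is studied in [9], and random subspace methods in [10, 11]. For $D\le d/2$, our upper bound is the familiar rate of subspace descent. For larger $D$, we use the Moreau envelope, a standard progress measure [12], and the recursive regularization of Allen-Zhu [13].

Section 2 defines the model, Section 3 states the results, and Section 4 concludes. The main proofs are in the appendices.

## 2 Preliminary

Norms are Euclidean, $\mathbb B(r)$ is the closed ball of radius $r$ about $0$, and sums of sets are Minkowski sums. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 2.1.** The class $\mathcal F(L,\Delta)$ consists of the differentiable functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$.

**Definition 2.2.** In each *epoch*, an algorithm chooses a flat $A$ with $\dim A\le D$ and receives $f|_A$. The choice may depend on a random seed and on all earlier answers. At the end, the algorithm outputs any point $\hat x\in\mathbb R^d$.

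Let $S_D$ be the least number of epochs with which some algorithm achieves $\Pr[\|\nabla f(\hat x)\|\le\varepsilon]\ge1/2$ for every $f\in\mathcal F(L,\Delta)$. Define $S_D^\nabla$ in the same way when the answer also contains the full gradient at every point of $A$.

Formally, an answer is recorded on a countable dense subset of $A$. An algorithm is a sequence of Borel maps defined on all such records.

## 3 Epoch complexity with a pool of search directions

### 3.1 Lower bound

**Theorem 3.1.** *If $0\le D\le d-50-\ln d$ and $\Gamma\ge Cd/(d-D)$, then*
$$S_D\ge c\,\frac{d-D}{D+1}\,\Gamma,\qquad S_D^\nabla\ge c\,\frac{d-D}{d}\,\Gamma .$$

The proof is in Appendix B. We have not optimized the constants. Some condition on $d-D$ is necessary, because hyperplanes permit the divide-and-conquer method of [14, 15].

**Proposition 3.2.** *For $d\ge2$ and $\Gamma\ge1$, we have $S_{d-1}\le 2d\lceil\log_2(32\sqrt d\,\Gamma)\rceil$.*

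### 3.2 Matching algorithm

A *random flat through $x$* is $x+\operatorname{span}(u_1,\dots,u_D)$, with fresh independent standard Gaussian vectors $u_i$. Set
$$\delta=\frac{d-D}{d},\qquad \lambda=L\,\frac{d-D}{D},\qquad N=\Big\lceil\frac{10^4\lambda\Delta}{\varepsilon^2}\Big\rceil,\qquad \Lambda_i=16L\delta\,2^{2^i},$$
and let $I$ be the least $i\ge0$ with $\Lambda_i>L$.

> **Algorithm 1: Minimization over Gaussian pools**
>
> 1. Set $x_0=0$. For $s=0,\dots,N-1$, query a random flat $A$ through $x_s$ and choose $x_{s+1}\in A$ with $f(x_{s+1})\le\inf_Af+\Delta/N$.
> 2. Draw $y_0$ uniformly from $x_0,\dots,x_{N-1}$, and set $g_0=f+\frac\lambda2\|\cdot-y_0\|^2$.
> 3. For $i=0,\dots,I-1$, set $g_{i+1}=g_i+\frac{\Lambda_i}2\|\cdot-y_i\|^2$. Let $y_{i+1}$ minimize $g_{i+1}$ over a random flat through $y_i$.
>
> **Output:** $y_I$.

**Theorem 3.3.** *For $1\le D\le d-1$ and $f\in\mathcal F(L,\Delta)$, Algorithm 1 satisfies $\mathbb E\|\nabla f(y_I)\|\le\varepsilon/2$. Hence*
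$$S_D\le\Big\lceil10^4\,\frac{d-D}{D}\,\Gamma\Big\rceil+\Big\lceil\log_2\log_2\frac{2d}{d-D}\Big\rceil .$$

Appendix C proves Theorem 3.3 and Proposition 3.2. The remaining upper bounds in Table 1 are classical: finite differences give $S_0=O(d\Gamma)$, and gradient descent gives $S_D^\nabla=O(\Gamma)$, which is the stated order for $D\le d/2$.

### 3.3 SZVR-G and its mini-batch version

**Corollary 3.4.** *Let $d\ge110$, $1\le D\le d/2$ and $\Gamma\ge C$. Run SZVR-G for $S$ epochs, with any step size, smoothing radius, inner length $K$, snapshot batch size $B$ and mini-batch size. Suppose that*
$$\frac1{SK}\sum_{s,k}\mathbb E\|\nabla f(x_k^s)\|^2\le\varepsilon^2$$
*whenever all components in (1.1) equal one function $f\in\mathcal F(L,\Delta)$. Then $SD\ge c\,d\Gamma$, and the method makes at least $c\,dB\Gamma$ calls to $\mathcal{SZO}$.*

*Proof.* Each vector (1.2) is a multiple of a pool direction, so an epoch can be simulated from the restriction of $f$ to $\tilde x+\operatorname{span}(u_1,\dots,u_D)$. By Markov's inequality, a uniformly chosen iterate is $2\varepsilon$-stationary with probability at least $3/4$. Theorem 3.1 gives $S\ge c\,d\Gamma/D$. Each snapshot costs $DB$ calls. ∎

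The complexities stated in Theorems 3.2 and 3.3 of [1] therefore cannot hold. For $n=1$, taking $D>d/2$ does not help, because the bound on $S_0$ still applies. The error occurs in equation (3.3) of [1]. It averages over the Gaussian pool as though the inner iterate $x_k$ were independent of that pool, which is false for $k\ge1$.

## 4 Conclusion

An epoch with $D$ directions is worth $\Theta(D/(d-D))$ gradient steps in the worst case, however thoroughly the directions are reused. We proved this for $D\ge1$ and $d-D\ge50+\ln d$, and showed that it fails for $d-D=1$. The codimensions in between remain open, as does the corresponding question for non-smooth objectives.

## A Technical lemmas

In this appendix, $g$ is uniform on the unit sphere of $\mathbb R^m$, and $1\le p<m$.

**Lemma A.1** ([16, Lemma 2.2]). *Let $\Pi$ be an orthogonal projector of rank $p$. The quantity $\exp(\frac p2(1-\alpha+\ln\alpha))$ bounds $\Pr[\|\Pi g\|^2\le\alpha p/m]$ if $0<\alpha<1$, and bounds $\Pr[\|\Pi g\|^2\ge\alpha p/m]$ if $\alpha>1$.*

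The first probability is thus at most $(e\alpha)^{p/2}$. The second is at most $e^{-p\alpha/4}$ when $\alpha\ge6$.

We say that $E=\operatorname{span}(a_1,\dots,a_k)$ is *adaptively generated from $g$* if $k\le m-p$ and each $a_i$ is a Borel function of $\langle g,a_1\rangle,\dots,\langle g,a_{i-1}\rangle$.

**Lemma A.2.** *For such $E$ and $0<\alpha<1$, we have $\Pr[\operatorname{dist}(g,E)^2\le\alpha p/m]\le(e\alpha)^{p/2}$.*

*Proof.* Apply Gram–Schmidt to the $a_i$, inserting a new unit vector whenever $a_i$ is dependent, and complete the result to an orthonormal basis $b_1,\dots,b_m$. Each $b_i$ is a function of the preceding coordinates of $g$, and $E\subset\operatorname{span}(b_1,\dots,b_{m-p})$.

By induction, given the first $i$ coordinates, the remaining part of $g$ is uniform on a sphere in the orthogonal complement of $b_1,\dots,b_i$. So $(\langle g,b_i\rangle)_{i\le m}$ has the same law as for a fixed basis. Apply Lemma A.1 to its last $p$ coordinates. ∎

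## B Proof of the lower bound

Write $x=(\tau,y)\in\mathbb R\times\mathbb R^m$ with $m=d-1$, and call $\tau$ time. The hard function increases with time except in a narrow moving *channel*, where it decreases. Smoothness forces a deep channel to be wide. To keep it narrow, we store most of its depth in nested flat *platforms*.

### B.1 Parameters analysis

We distinguish two cases. The integer $Q$ is the number of epochs that each stage of the channel will cost.

- **Round case:** the oracle gives values only, and $D+1\le d/2$. Put $Q=\lfloor d/(2(D+1))\rfloor$.
- **Thin case:** all other situations. Put $Q=1$.

Define $p$ and $\theta$ by
$$m-p=Q(D+1)+2,\qquad \theta=\sqrt{p/m}.$$
The hypothesis of Theorem 3.1 gives $d\ge54$. In the round case, $p\ge d/2-3\ge24$ and $\theta\ge1/2$. In the thin case, $p=d-D-4\ge46+\ln d$. In both cases,
$$\theta^2\ge\frac{d-D}{4d},\qquad\text{and for the value oracle}\quad Q\ge\frac{d}{4(D+1)}.\tag{B.1}$$

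Fix a large absolute integer $\kappa$. Every requirement on $\kappa$ below is purely numerical, and $c,C$ may depend on $\kappa$. Put $r_j=1$ for $j<0$. For $j\ge0$, put
$$\kappa_j=\kappa\lceil r_{j-1}^{1/5}\rceil,\quad r_j=\kappa_jr_{j-1},\quad w_j=\theta r_{j-2},\quad P_j=r_{j-2}^2,\quad q_j=\kappa_j^{-21}.$$
Then $\kappa_j$ is nondecreasing, $\kappa^j\le r_{j-1}\le\kappa_j^5$, and $r_{j-1}^{6/5}\le r_j\le2\kappa r_{j-1}^{6/5}$. Since $(6/5)^3<2$ and $3(6/5)^2>4$, it follows that
$$r_{j+1}\le CP_j,\quad \sum_{j\ge1}\frac{r_j}{P_{j-1}}\le C,\quad r_j^3\ge P_j^2,\quad P_j\le\kappa_j^{10},\quad \sum_{j\ge0}\frac1{\kappa_j}\le\frac2\kappa.\tag{B.2}$$

**Stages and blocks.** A *stage* of level $j$ is a time interval of length $4r_j$. A *block* of level $0$ is a single stage of level $0$. For $j\ge1$, let $M_j$ be the integer $P_j/P_{j-1}$. A block of level $j$ has $M_j+1$ *own stages* of level $j$, with a block of level $j-1$ inserted after each of them except the last.

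Let $n_j$ be the total number of stages in a level-$j$ block, and $\ell_j$ its duration. Then
$$n_j+1=M_j(n_{j-1}+1)+2,\qquad \ell_j=M_j\ell_{j-1}+4r_j(M_j+1).$$
Dividing by $P_j$, summing, and using (B.2), we get
$$2P_j\le n_j+1\le5P_j,\qquad \ell_j\le CP_j.\tag{B.3}$$

Given $X\ge8$, choose $J$ with $P_{J-1}\le X<P_J$. The *root* is a level-$J$ block in which $M_J$ is replaced by $\lfloor X/P_{J-1}\rfloor\le M_J$. It occupies $[0,\ell]$, and we number all its stages chronologically as $1,\dots,T$. By (B.2) and (B.3),
$$T\ge X/2,\qquad \ell\le CX.\tag{B.4}$$

Let $\nu(t)$ be the level of stage $t$. Each stage $t\ge2$ is of one of two kinds:

- An *opening* stage is the first stage of a block, and $\nu(t)=\nu(t-1)-1$.
- A *closing* stage directly follows a block, and $\nu(t)=\nu(t-1)+1$.

### B.2 Hiding tool

Given laws $\pi_j$ on the orthogonal group of $\mathbb R^m$, define compact convex sets by $Y_{-1}=\{0\}$ and
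$$Y_j=\operatorname{conv}\Big(\{0\}\cup\bigcup_{U\in\operatorname{supp}\pi_j}U(r_je_1+Y_{j-1})\Big)+\mathbb B(w_{j+1}).\tag{B.5}$$
Since $w_{j+1}=\theta r_{j-1}$, induction gives $\mathbb B(w_{j+1})\subset Y_j\subset\mathbb B(2r_j)$.

**Lemma B.1.** *The laws can be chosen so that, for every $j\ge0$ and every linear subspace $E$ with $\dim E\le m-p$,*
$$\Pr_{U\sim\pi_j}\big[\operatorname{dist}\big(E,\,U(r_je_1+Y_{j-1})\big)\le2w_{j+1}\big]\le q_j.\tag{B.6}$$
*In the round case, this also holds when $E$ is adaptively generated from $Ue_1$.*

*Proof.* **Round case.** Take Haar measure. The event implies
$$r_j\operatorname{dist}(Ue_1,E)\le2r_{j-1}+2\theta r_{j-1}\le6\theta r_{j-1}.$$
By Lemma A.2, its probability is at most $(36e/\kappa_j^2)^{12}\le q_j$.

**Thin case.** Inductively, we take $\pi_j$ uniform on a list of $N_j=m^3\kappa_j^{22}$ matrices. By the earlier choices, $Y_{j-1}=\operatorname{conv}(V)+\mathbb B(\omega)$, where
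$$V\subset\mathbb B(2r_{j-1}),\qquad |V|\le(2m^3)^jr_{j-1}^{22},\qquad \omega\le\theta r_{j-1}.$$
We have $j\le5\ln\kappa_j$, $\ln m\le p$ and $p\ge46$. Therefore $\ln|V|\le23p\ln\kappa_j$.

Fix a projector $\Pi$ of rank $p$. Call $U$ *bad for $\Pi$* if $\Pi U(r_je_1+Y_{j-1})$ meets $\mathbb B(3w_{j+1})$. If $U$ is bad and $\|\Pi Uv\|\le\theta\sqrt{\kappa_j}\|v\|$ for all $v\in V$, then
$$r_j\|\Pi Ue_1\|\le\theta r_{j-1}(4+2\sqrt{\kappa_j}),$$
so $\|\Pi Ue_1\|^2\le9\theta^2/\kappa_j$. By Lemma A.1, a Haar matrix is bad with probability at most
$$(9e/\kappa_j)^{23}+|V|e^{-p\kappa_j/4}\le q_j/6 .$$

Draw the list independently from Haar measure. The probability that at least $q_jN_j=m^3\kappa_j$ entries are bad for $\Pi$ is at most
$$\binom{N_j}{q_jN_j}(q_j/6)^{q_jN_j}\le(e/6)^{q_jN_j}\le2^{-m^3\kappa_j}.$$
By the volume bound, the rank-$p$ projectors contain a $\theta/(2\kappa_j)$-net in operator norm of size at most $(6\kappa_j\sqrt m)^{m^2}<2^{m^3\kappa_j}$. So some list has fewer than $q_jN_j$ bad entries for every projector in the net. Fix such a list.

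Given $E$, take a rank-$p$ projector that vanishes on $E$, and let $\Pi$ be its nearest net point. On $\mathbb B(2r_j)$, the two projectors differ by at most $w_{j+1}$. Hence the event in (B.6) makes $U$ bad for $\Pi$. ∎

### B.3 The hard function

**Random targets.** Draw independent matrices $U_t\sim\pi_{\nu(t)}$ for $t=1,\dots,T$. Every block has a center and an orthogonal frame; for the root, these are $0$ and the identity. If $t$ is an own stage of a level-$j$ block with center $o$ and frame $R$, put
$$z_t=o+r_jRU_te_1,\qquad H_t=z_t+RU_tY_{j-1}.$$
The block inserted after $t$, if there is one, has center $z_t$, frame $RU_t$ and *floor* $H_t$. Set $z_0=0$. Equation (B.5) gives the following nesting property.

> **(N)** Take the convex hull of the center of a non-root level-$j$ block and the sets $H_t$ of its own stages. The $w_{j+1}$-neighborhood of this hull lies in the block's floor.

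**Platforms and channel.** Let $\Psi(\zeta)=(1-\zeta)_+^2$. The platform of a level-$j$ block with floor $H$ is
$$a(\tau)\,\Psi\big(\operatorname{dist}(y,H)^2/w_{j+1}^2\big).$$
The channel is $b(\tau)\beta$, where $\beta=\Psi(\zeta)$ and $\zeta$ has one of two forms:
$$\zeta=\frac{\|y-\gamma\|^2}{w^2}\quad\text{(plain)},\qquad \zeta=\frac{\operatorname{dist}(y,H)^2+(\|y-\gamma\|-\sigma)_+^2}{w^2}\quad\text{(spread)}.$$

The spread form is used only when $H$ is a level-$j$ floor with center $\gamma$ and $w=w_{j+1}$. Then $\gamma+\mathbb B(w)\subset H\subset\gamma+\mathbb B(2r_j)$. Consequently, $\beta$ equals the plain shape at $\sigma=0$ and the platform shape at $\sigma=3r_j$.

**Schedule.** At time $0$ there is no platform, and the channel is plain with $\gamma=0$, $w=w_J$ and $b=r_J$. On $[0,\ell]$, the amplitude $b$ grows at rate $2$, in addition to the changes below.

A level-$j$ stage $t$ has four phases of length $r_j$. An arrow denotes interpolation by $3v^2-2v^3$, where $v\in[0,1]$ is the elapsed fraction of the phase.

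| Phase | Opening stage | Closing stage |
|---|---|---|
| 1 | spread over $H_{t-1}$, with $\sigma:0\to3r_j$; then *split* | $w:w_{j-1}\to w_j$ |
| 2 | $\sigma:3r_j\to0$; then return to the plain form | *transfer* |
| 3 | $w:w_{j+1}\to w_j$ | idle |
| 4 | $\gamma:z_{t-1}\to z_t$ | $\gamma:z_{t-1}\to z_t$ |

- A *split* creates the new block's platform with amplitude $a=b-r_j$, and resets $b$ to $r_j$. The two shapes coincide at that moment, so their sum is unchanged.
- A *transfer* interpolates the amplitude of the finished block's platform to $0$, while $b$ gains what the platform loses. The platform is then removed.

Platform amplitudes are otherwise constant. Stage $1$ idles for three phases and then moves $\gamma$ from $z_0$ to $z_1$.

Outside $[0,\ell]$, the channel keeps its initial or final shape, and $b'=(2-\operatorname{dist}(\tau,[0,\ell]))_+$. Let $h(0)=0$, with $h'=1$ for $\tau\ge0$ and $h'=b'-1$ for $\tau\le0$. With a constant $c_1\in(0,1]$ chosen in Lemma B.3, define
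$$\mathsf F(\tau,y)=h(\tau)+c_1\sqrt{\theta^2+\|y\|^2}-(\text{sum of the current platforms})-b\beta .$$

**Amplitudes.** Fix a level-$j$ block, and consider the sum of $b$ and the amplitudes of the platforms strictly inside it. Between the block's split and the start of its transfer, this sum equals $r_j$ plus twice the elapsed time. It is therefore at most $r_j+2\ell_j+2r_{j+1}\le CP_j$. The same holds for the root on $[0,\ell]$. We obtain two sets of bounds.

- Outside transfers, let $j$ be the level of the innermost platform, or $j=J$ if there is none. Then $r_j\le b\le CP_j$ and $w_j\le w\le w_{j+1}$.
- During a transfer in a level-$j$ stage, $w=w_j$ and $a+b\le CP_j$. Also $b\ge2r_j$, because $b$ grew throughout phase 1.

In particular, all amplitudes are nonnegative, and $b\ge w$ on $[0,\ell]$. Every platform or channel of width $w$ has amplitude at most $Cw^2/\theta^2$.

**Lemma B.2.** *The gradient of $\mathsf F$ is $(C_1/\theta^2)$-Lipschitz, and $\mathsf F(0)-\inf\mathsf F\le C_1X$, for an absolute constant $C_1$.*

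*Proof.* The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. For $\sigma\ge0$, the function $(\|v\|-\sigma)_+^2$ is twice the squared distance from $(\sigma,v)$ to the cone $\{\|v\|\le\sigma\}$. Interpolated parameters have zero derivative at the ends of each phase. Thus $\mathsf F$ is $C^1$ with locally Lipschitz gradient, and it suffices to bound its Hessian almost everywhere.

In a level-$j$ stage, $w\le r_j$, and the parameters $\gamma,\sigma,w$ change by at most $4r_j$ in time $r_j$. Their first derivatives are at most $C$, and their second derivatives are at most $C/w$. So on $\{\zeta\le1\}$, with derivatives taken in $(\tau,y)$,
$$\|\nabla\zeta\|\le C\sqrt\zeta/w,\qquad \|\nabla^2\zeta\|\le C/w^2.\tag{B.7}$$
The same bounds hold for the argument of a platform.

A term of amplitude $a$ and width $w\ge\theta$ therefore has Hessian norm at most $C(a/w^2+|a'|/w+|a''|)$. This is at most $C/\theta^2$. For transfers, this uses $|a'|\le2+CP_j/r_j$ and $|a''|\le CP_j/r_j^2$.

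By (N), the support of each platform lies in the floors of all enclosing platforms. At any point, at most one platform of constant amplitude has nonzero gradient. The Hessian of a term vanishes almost everywhere on the set where its gradient vanishes. Counting the channel and a platform in transfer, at most three of these terms contribute at almost every point. The first two terms of $\mathsf F$ contribute at most $1+1/\theta$.

Finally, the sum of all amplitudes is $r_J+2\tau$ on $[0,\ell]$. It is at most $r_J$ before time $0$, and at most $r_J+2\ell+2$ after time $\ell$. Since $h\ge-1/2$, $h(\tau)=\tau$ for $\tau\ge0$, and $\mathsf F(0)=c_1\theta-r_J$, the gap is at most $\ell+2$. Apply (B.4). ∎

**Lemma B.3.** *For a suitable absolute $c_1$, we have $\|\nabla\mathsf F(\tau,y)\|\ge c_1/4$ whenever $\|y-z_T\|>w_J$.*

*Proof.* First let $\tau\in[0,\ell]$. Put $\bar{\mathsf F}=\mathsf F-c_1\sqrt{\theta^2+\|y\|^2}$, which does not involve $c_1$, and let $G=b\|\nabla_y\beta\|$.

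In the spread form, let $\bar y$ be the projection of $y$ onto $H$. Since $\gamma\in H$, we have $\langle y-\bar y,\,y-\gamma\rangle\ge0$. So the gradients of the two summands of $\zeta$ have nonnegative inner product. In both forms, this gives $\|\nabla_y\zeta\|\ge2\sqrt\zeta/w$. Combining it with (B.7) and $1-\beta\le2\zeta$, we obtain
$$G^2\ge8(b/w)^2\beta(1-\beta),\qquad |b\,\partial_\tau\beta|\le CG.\tag{B.8}$$

By (N), the support of the channel lies in the floor of every current platform, except the new one in phase 2 of an opening stage. That platform's $y$-gradient has nonnegative inner product with $\nabla_y\beta$, by the same projection inequality. Hence $\|\nabla_y\bar{\mathsf F}\|\ge G$. We now show that $G$ and $|\partial_\tau\bar{\mathsf F}|$ cannot both be small.

- **Outside transfers,** $\partial_\tau\bar{\mathsf F}=1-2\beta-b\,\partial_\tau\beta$. By (B.8) and $b\ge w$, we have $(1-2\beta)^2\ge1-G^2/2$. So either $G\ge1$ or $|\partial_\tau\bar{\mathsf F}|\ge1/2-CG$.

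- **During a transfer in a level-$j$ stage,** put $\alpha=-a'\in[0,CP_j/r_j]$. Where $\beta=0$, we have $\partial_\tau\bar{\mathsf F}\ge1$. Elsewhere $y$ lies on the floor of the transferred platform, so $\partial_\tau\bar{\mathsf F}=(2+\alpha)(1-\beta)-1$. If this has absolute value at most $1/2$, then $\beta\ge1/4$ and $1-\beta\ge1/(4+2\alpha)$. By (B.8) and (B.2),
$$G^2\ge\frac{r_j^2/P_j}{2+CP_j/r_j}\ge c .$$

Thus $\|\nabla\bar{\mathsf F}\|\ge2c_1$ for some absolute $c_1\in(0,1]$. With this choice, $\|\nabla\mathsf F\|\ge c_1$ for $\tau\in[0,\ell]$.

Next let $\tau<0$. If $\beta\ge3/4$, then $\partial_\tau\mathsf F=b'(1-\beta)-1\le-1/2$. Otherwise $\zeta>1/8$, so $\|y\|\ge\theta/3$. Both contributions to $\nabla_y\mathsf F$ are nonnegative multiples of $y$, and the square-root term alone has norm at least $c_1/4$.

Finally, if $\tau>\ell$ and $\|y-z_T\|>w_J$, then $\partial_\tau\mathsf F=1$. ∎

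### B.4 Progress analysis

**Locality.** Let $\Phi_t$ be the channel during stage $t$, plus any platform created in that stage, over its whole lifetime. Stage intervals are taken half-open. Let $\Phi_{T+1}$ be the channel for $\tau\ge\ell$. Then $\mathsf F=\mathsf F_0-\sum_{t=1}^{T+1}\Phi_t$, where $\mathsf F_0$ is deterministic. Write $\mathsf F_s=\mathsf F_0-\sum_{t\le s}\Phi_t$.

The term $\Phi_t$ vanishes unless $y$ lies in the compact set
$$Z_t=\begin{cases}H_{t-1}+\mathbb B(w_{\nu(t-1)}) & \text{if $t$ is opening},\\ [z_{t-1},z_t]+\mathbb B(w_{\nu(t)}) & \text{if $t$ is closing or $t=1$},\\ z_T+\mathbb B(w_J) & \text{if $t=T+1$}.\end{cases}$$

All amplitudes are deterministic functions of time. For $t\le T$, the term $\Phi_t$ is determined by $U_1,\dots,U_t$, and $U_t$ enters only through $\|y-\gamma\|^2$ in phase 4. Let $o$ be the center of the block that owns $t$. Expanding the square and using $\|z_t-o\|=r_{\nu(t)}$ gives the following property.

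> **(L)** Given $U_1,\dots,U_{t-1}$, the value $\Phi_t(\tau,y)$ depends on $U_t$ only through $\langle z_t-o,\,y-o\rangle$ and $\langle z_t-o,\,z_{t-1}-o\rangle$.

**The pointer.** Fix the seed of an algorithm. After its last epoch, let it query its output point repeatedly. The *shadow* of a query is its projection onto the $y$-space, a flat of dimension at most $D$.

For the analysis, keep a pointer $s$, initially $0$. While $s<T$, update it after each query as follows.

1. If the shadow meets some $Z_t$ with $t\ge s+2$, the pointer *jumps* to the largest such $t$.
2. Otherwise, if this was the $Q$-th query at the current value $s$, the pointer *advances* to $s+1$.

To avoid conditioning on the history, define an auxiliary run for each fixed $s<T$. While its pointer is below $s$, it answers with $\mathsf F_s$ and ignores the sets $Z_t$ with $t>s$. Its pointer therefore reaches exactly $s$. It then makes $Q$ further queries, answered with $\mathsf F_{s+1}$. Gradients that do not exist are reported as zero.

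Let $W_s$ be the affine hull of the shadows of these $Q$ queries. It is the affine hull of at most $Q(D+1)$ points, and it depends only on $U_1,\dots,U_{s+1}$. If $Q=1$, it does not depend on $U_{s+1}$.

Suppose the real pointer takes the value $s$. Every query made at a smaller pointer value missed all $Z_t$ with $t>s$, since otherwise the pointer would have jumped past $s$. So $\mathsf F=\mathsf F_s$ near each of those queries. At the value $s$, we have $\mathsf F=\mathsf F_{s+1}$ near every query that causes no jump. By induction, the two runs make the same queries until the real pointer leaves $s$. Hence
$$\text{a jump from $s$ to $t$ implies } W_s\cap Z_t\ne\emptyset.\tag{B.9}$$

**Lemma B.4.** *Let $s+2\le t\le T+1$, and let $j=\max\{\nu(s+1),\dots,\nu(t-1)\}$. Then $t-s\le5P_j$ and $\Pr[W_s\cap Z_t\ne\emptyset]\le2q_j$.*

*Proof.* Distinct level-$j$ blocks are separated by a stage of higher level. So the stages $s+1,\dots,t-1$ lie in one level-$j$ block, and (B.3) gives the first claim. Let $i$ be the last of these stages with level $j$.

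**(a) Suppose $t=T+1$ or $\nu(t)<j$.** In the first situation, $i=T$. In the second, $t$ lies in the block inserted after $i$. Either way, $Z_t\subset H_i+\mathbb B(w_j)$, using (N). So an intersection implies
$$\operatorname{dist}(W_s,H_i)\le2w_{j+1}.\tag{B.10}$$

**(b) Suppose $t\le T$ and $\nu(t)\ge j$.** Then $t$ is closing, $\nu(t)\le j+1$, and $z_{t-1}\in H_i$. The point $z_t$ depends only on $U_t$ and on matrices of stages with level above $\nu(t)$, so it does not depend on $U_i$.

An intersection puts some point $(1-v)z_{t-1}+vz_t$, with $v\in[0,1]$, within $w_{j+1}$ of $W_s$. If $v\le1/2$, then
$$\operatorname{dist}\big(\operatorname{aff}(W_s\cup\{z_t\}),H_i\big)\le2w_{j+1}.\tag{B.11}$$
If $v\ge1/2$, then
$$\operatorname{dist}\big(\operatorname{aff}(W_s\cup\{z_{t-1}\}),H_t\big)\le2w_{\nu(t)+1}.\tag{B.12}$$

To bound (B.12), condition on all matrices except $U_t$. Since $t\ge s+2$, this fixes $W_s$ and $z_{t-1}$, as well as the center and frame of the block that owns $t$. In that block's coordinates, $W_s$ and $z_{t-1}$ span a linear subspace of dimension at most $m-p$. Lemma B.1 bounds the probability by $q_{\nu(t)}\le q_j$.

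To bound (B.10) or (B.11), condition on all matrices except $U_i$. If $i\ge s+2$ or $Q=1$, the flat in question is again fixed, and Lemma B.1 gives the bound $q_j$.

It remains to treat $i=s+1$ in the round case. Let $o$ be the center of the block that owns $i$. List the vector $z_s-o$, followed in case (b) by $z_t-o$. Then, for each of the $Q$ queries in turn, list the vectors $y-o$ for at most $D+1$ points $y$ that affinely span its shadow.

By (L), each answer is determined by the inner products of $z_i-o$ with the vectors listed so far. The list has at most $Q(D+1)+2=m-p$ entries. In the block's frame, its span $E$ is therefore adaptively generated from $U_ie_1$. The flat in question lies in $o+E$, so Lemma B.1 again gives the bound $q_j$. ∎

### B.5 Complexity analysis

*Proof of Theorem 3.1.* Fix $s<T$. By Lemma B.4, at most $5P_j$ values of $t$ correspond to a given $j$. Together with (B.9) and (B.2), the lemma bounds the expected length of the jump from $s$ by
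$$\sum_{j\ge0}(5P_j)^2\cdot2q_j\le50\sum_{j\ge0}\frac1{\kappa_j}\le\frac{100}\kappa\le\frac18 .$$
Here the length is zero if no jump from $s$ occurs. By Markov's inequality, the total length of all jumps reaches $T/2$ with probability at most $1/4$.

Suppose the algorithm uses $S$ epochs, with $S+1\le QT/2$. If its output satisfies $\|\nabla\mathsf F\|<c_1/4$, then the output's shadow lies in $Z_{T+1}$ by Lemma B.3. The pointer is then at least $T$ after $S+1$ queries. At most $T/2$ advances have occurred, so the jumps total at least $T/2$.

This has probability at most $1/4$ for every seed. Averaging over seeds, we find a fixed realization of $\mathsf F$ on which the randomized algorithm succeeds with probability at most $1/4$. So success with probability $1/2$ on every realization requires
$$S>QT/2-1\ge QX/8,$$
where we used (B.4) and $X\ge8$.

To rescale, put $c_2=c_1/4$ and
$$\rho=\frac{2C_1\varepsilon}{c_2\theta^2L},\qquad X=\frac{c_2^2\theta^2\Gamma}{4C_1^2},\qquad f(x)=\frac{2\varepsilon\rho}{c_2}\,\mathsf F(x/\rho).$$
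The hypothesis on $\Gamma$ and (B.1) give $X\ge8$. Lemma B.2 gives $f\in\mathcal F(L,\Delta)$. Moreover, $\|\nabla f(x)\|\le\varepsilon$ implies $\|\nabla\mathsf F(x/\rho)\|<c_2$, and rescaling maps flats to flats. Therefore $S\ge c\,Q\theta^2\Gamma$, and (B.1) yields both bounds. ∎

## C Proofs of the upper bounds

### C.1 Convergence tool

For a random flat $A$ through $x$ and a fixed point $y$, rotational invariance gives
$$\mathbb E\operatorname{dist}(y,A)^2=\delta\|y-x\|^2.\tag{C.1}$$

**Lemma C.1.** *Let $f^\lambda(x)=\min_y\{f(y)+\frac\lambda2\|y-x\|^2\}$. Then $\mathbb E\inf_Af\le f^\lambda(x)$.*

*Proof.* Let $y$ attain the minimum, and put $v=y-x$. Then $\nabla f(y)=-\lambda v$. With $y'=x+(1+\lambda/L)v$, smoothness gives, for all $z$,
$$f(z)\le f(y)-\frac{\lambda^2}{2L}\|v\|^2+\frac L2\|z-y'\|^2 .$$
Take $z$ to be the projection of $y'$ onto $A$. By (C.1) and the identity $\delta(L+\lambda)=\lambda$,
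$$\mathbb E\inf_Af\le f(y)+\frac{\delta(L+\lambda)^2-\lambda^2}{2L}\|v\|^2=f(y)+\frac\lambda2\|v\|^2 .\qquad∎$$

### C.2 Complexity analysis

*Proof of Theorem 3.3.* Put $G_i=g_i(y_i)-\min g_i$ and $\eta^2=64\lambda\Delta/N$. Lemma C.1 gives
$$\mathbb E[f(x_s)-f^\lambda(x_s)]\le\mathbb E[f(x_s)-f(x_{s+1})]+\Delta/N .$$
Since $G_0=f(y_0)-f^\lambda(y_0)$, averaging over $s$ yields $\mathbb EG_0\le2\Delta/N$.

If $I=0$, then $\delta>1/32$, so $L+\lambda<32\lambda$. Hence $\|\nabla f(y_0)\|^2\le2(L+\lambda)G_0$ has expectation at most $2\eta^2$.

Now let $I\ge1$. Then $\delta\le1/32$, $\lambda\le\Lambda_0\le L$ and $\sum_{i<I}\Lambda_i\le2L$. So every $g_i$ is $4L$-smooth. By the definition of $G_i$,
$$g_{i+1}(z)\le g_i(y_i)\quad\Longrightarrow\quad\|z-y_i\|^2\le2G_i/\Lambda_i.\tag{C.2}$$

Apply (C.2) to a global minimizer of $g_{i+1}$, and project that minimizer onto the random flat. Smoothness and (C.1) give
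$$\mathbb E[G_{i+1}\mid\text{past}]\le\frac{4L\delta\,G_i}{\Lambda_i}=\frac{G_i}{4\cdot2^{2^i}} .$$
Since $\Lambda_{i+1}=2^{2^i}\Lambda_i$ and $\Lambda_0\le32\lambda$, we obtain $\mathbb E[\Lambda_iG_i]\le4^{-i}\eta^2$ for all $i\le I$.

The values $g_i(y_i)$ are nonincreasing, and $g_{i+1}\le g_I$ for $i<I$. So (C.2) also applies to $z=y_I$. In addition, $\|\nabla g_I(y_I)\|^2\le8LG_I\le8\Lambda_IG_I$. Removing the gradients of the quadratic terms gives
$$\|\nabla f(y_I)\|\le\sqrt{8\Lambda_IG_I}+\sqrt{2\Lambda_0G_0}+\sum_{i<I}\sqrt{2\Lambda_iG_i}.$$

In both cases, Jensen's inequality gives $\mathbb E\|\nabla f(y_I)\|\le6\eta\le\varepsilon/2$. By Markov's inequality, the success probability is at least $1/2$. The algorithm uses $N+I$ epochs, and $I\le\lceil\log_2\log_2(2/\delta)\rceil$. ∎

*Proof of Proposition 3.2.* Let $g=f+\frac{\varepsilon^2}{16\Delta}\|\cdot\|^2$. Every $z$ with $g(z)\le g(0)$ has $\|z\|\le4\Delta/\varepsilon$. If such a point is stationary for $g$, then $\|\nabla f(z)\|\le\varepsilon/2$.

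We maintain a box and a point $x$ in it such that $g(x)\le g(0)$ and $g>g(x)$ on the boundary of the box. Start with $[-8\Delta/\varepsilon,8\Delta/\varepsilon]^d$ and $x=0$. Query the hyperplane that bisects a longest side, and let $x'$ minimize $g$ on its intersection with the box.

- If $g(x')>g(x)$, keep the half containing $x$.
- Otherwise $x'$ is interior to the box, so $\nabla g(x')$ is normal to the hyperplane. Query the normal line through $x'$. If $\nabla g(x')=0$, output $x'$. If not, replace $x$ by a point of that line in the box with value below $g(x')$, and keep the half containing it.

Both steps preserve the invariant. After $d\lceil\log_2(32\sqrt d\,\Gamma)\rceil$ bisections, the box has diameter at most $\varepsilon/(2L)$. The minimizer of $g$ over the box is interior, hence stationary for $g$, and has value at most $g(0)$. Every point of the box is therefore $\varepsilon$-stationary for $f$. Each bisection uses at most two epochs. ∎
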